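# Simultaneous sensitivity analysis of the economic lot-sizing problem: lower bounds and universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the uncapacitated economic lot-sizing problem with $n$ periods, the values of one parameter for which a given set of production periods is optimal form an interval. Van Hoesel and Wagelmans showed how to compute these intervals efficiently. We determine what replaces them when several positive holding costs and demands change together.

For fixed $k\ge2$, the region for $k$ holding costs, or for $k$ demands, has $(1+o(1))(n/k)^k$ facets in the worst case. For one holding cost and one demand it has $\Theta(n^2)$ connected components in the worst case. With constant marginal production costs this two-parameter region is always connected, but a second demand already allows $\Omega(n^2)$ components. If the number of changing parameters is unrestricted, every nonempty compact semialgebraic set occurs up to homeomorphism, and it is NP-hard to decide whether an optimal plan survives any change of these parameters.

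*Keywords.* Economic lot-sizing, sensitivity analysis, stability region, lower bounds.

## 1. Introduction

The economic lot-sizing problem (ELS) goes back to Wagner and Whitin [13]. An instance with $n$ periods can be solved in $O(n\log n)$ time, and in linear time in the *Wagner–Whitin case*, where marginal production costs are constant and holding costs are nonnegative (see Wagelmans, Van Hoesel and Kolen [12]). Van Hoesel and Wagelmans [10] used the geometry behind these bounds to compute, for each parameter separately, the range in which a given plan stays optimal. For example, they obtain the allowable increases of all $n$ holding costs in $O(n)$ time.

Estimates are seldom wrong one at a time. One would therefore like to extend this analysis to a few parameters chosen by the planner, and to report the *stability region*: the set of their joint values for which the plan is optimal. We show that such an extension meets obstacles that no algorithm can remove, beginning at two parameters.

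Earlier work on simultaneous changes mainly concerns parameters shared by all periods. See Richter [7], Richter and Vörös [8], Van Hoesel and Wagelmans [9, 11] and, for stationary data with backlogging, Ganas and Papachristos [3]. Yi, Kumar and Ozdamar [14] study setup cost and demand sensitivity with backlogging. When all costs are free, the facets of a stability region reflect adjacency on a lot-sizing polyhedron, which Pereira and Wolsey [6] studied for Wagner–Whitin costs. We know of no earlier tight bound for $k\ge2$ individual coefficients, and of no earlier example of a disconnected stability region for ELS.

All our results concern positive holding costs and demands. They are as follows.

- If $k\ge2$ holding costs change, or $k\ge2$ demands, the region is a convex polyhedron. For fixed $k$ its maximal number of facets is $(1+o(1))(n/k)^k$. This is attained in the Wagner–Whitin case, even by increases of holding costs alone (Theorem 4.1).
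- If one holding cost and one demand change, the region has $O(n^2)$ components, and about $n^2/4$ can occur. In the Wagner–Whitin case it is connected, but about $n^2/4$ components can occur once a second demand is free (Theorems 4.2–4.4).
- With sufficiently many free holding costs and demands, every nonempty bounded set defined by finitely many weak quadratic inequalities is affinely isomorphic to a stability region. This holds in the Wagner–Whitin case, with all holding costs and demands arbitrarily close to 1 (Theorem 4.6).

The last result is a universality theorem in the spirit of Mnëv [5], whose theorem we do not use. Two ingredients of our constructions have precedents. Lemma 3.1 reverses the convex envelope method of [12], deriving setup costs from a prescribed envelope. Quadratic penalties between successive layers appear in lower bounds for parametric shortest paths, such as that of Gajjar and Radhakrishnan [2].

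Section 2 fixes the notation and Section 3 provides three tools. The results are derived in Section 4 and collected in Section 5.

## 2. The economic lot-sizing problem

### 2.1. Definition and formulation

Period $t=1,\dots,n$ has demand $d_t>0$, unit holding cost $h_t>0$, setup cost $f_t\ge0$ and marginal production cost $p_t$. Adding a constant to all $p_t$ affects all solutions equally. In the Wagner–Whitin case we therefore take $p_t=0$.

A *plan* is a set $P\subseteq\{1,\dots,n\}$ of production periods with $1\in P$. Its *arcs* are the pairs $(t,j)$ of consecutive elements of $P\cup\{n+1\}$. For each arc $(t,j)$, the demand of periods $t,\dots,j-1$ is produced in period $t$. By the zero-inventory property, some plan is an optimal solution of ELS (see [10, Section 2]).

Define
$$D_t=\sum_{s<t}d_s,\qquad H_t=\sum_{s<t}h_s-p_t .$$
A unit produced in period $t$ for period $s$ costs $(h_1+\dots+h_{s-1})-H_t$. Up to a term that is the same for all plans, the cost of $P$ is thus
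$$C(P)=\sum_{(t,j)\text{ arc of }P}\bigl(f_t-H_t(D_j-D_t)\bigr). \tag{1}$$

We often specify an instance by $f$, $H$ and a strictly increasing sequence $D$ with $D_1=0$. If $H_1=0$ and $H$ is strictly increasing, we realize it as a Wagner–Whitin instance. Otherwise we take $h_t=1$ and $p_t=t-1-H_t$.

### 2.2. Stability regions

Suppose that the holding costs $h_i$, $i\in I$, and the demands $d_s$, $s\in J$, are *free*, and change to $h_i+\delta_i$ and $d_s+\varepsilon_s$. The change is *admissible* if the new values are positive. As in [10], a plan keeps its production periods when demands change, and its lot sizes follow the demands.

Let $P^+(i)$ be the first element of $P\cup\{n+1\}$ after $i$. Let $P^-(s)$ be the last element of $P$ that is at most $s$. Then $C(P)=\sum_{t\in P}f_t-\sum_s d_sH_{P^-(s)}$. Substituting the new data, and again omitting a term common to all plans, gives the cost
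$$C(P)+\sum_{i\in I}\delta_iD_{P^+(i)}-\sum_{s\in J}\varepsilon_sH_{P^-(s)}-\sum_{\substack{i\in I,\ s\in J\\ P\cap\{i+1,\dots,s\}\ne\emptyset}}\delta_i\varepsilon_s . \tag{2}$$
Here $C$, $D$ and $H$ refer to the data before the change.

Fix a *reference plan* $R$. Let $g_P(\delta,\varepsilon)$ be expression (2) for $P$ minus the same expression for $R$. The *stability region* of $R$ is
$$\mathcal S=\{(\delta,\varepsilon)\text{ admissible}: g_P(\delta,\varepsilon)\ge0\text{ for every plan }P\}.$$

We do not require the origin to lie in $\mathcal S$. Any point of $\mathcal S$ can be taken as the nominal data, which makes $R$ optimal and only translates the region.

## 3. Preliminary results

Our constructions start from an instance in which a few prescribed plans are tied, and then perturb it. The first lemma supplies such ties. For $n=NL+1$ with $L\ge2$, a *track* is a plan consisting of period 1 and all periods $t\ge2$ in one residue class modulo $L$.

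**Lemma 3.1.** *Let $n=NL+1$ and $p=0$, and let positive holding costs and demands be given. There are setup costs $f_1=0$ and $f_2,\dots,f_n>0$ for which the optimal plans are exactly the $L$ tracks. If all $h_t$ and $d_t$ equal 1, every other plan costs at least $1/2$ more.*

**Proof.** Put $\sigma_j=H_1$ for $2\le j\le L$, and $\sigma_j=(H_{j-L}+H_{j-L+1})/2$ for $L<j\le n$. Define $\pi_2=0$ and $\pi_{j+1}=\pi_j+\sigma_jd_j$. For each period $t$ consider
$$\psi_t(j)=\pi_j-H_tD_j,\qquad j=2,\dots,n+1,$$
and let $m_t$ be its minimum.

The increments of $\psi_t$ are $(\sigma_j-H_t)d_j$. For $t\ge2$ they are negative when $j<t+L$ and positive otherwise. The unique minimizer is then $\min\{t+L,n+1\}$. For $t=1$ the minimizers are $2,\dots,L+1$.

Set $f_t=\psi_t(t)-m_t>0$ for $t\ge2$, and put $\pi_1=m_1$. Then (1) telescopes to
$$C(P)=\pi_1-\pi_{n+1}+\sum_{(t,j)\text{ arc of }P}\bigl(\psi_t(j)-m_t\bigr).$$
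The summands are nonnegative, and they all vanish exactly when $P$ is a track. For unit data they are multiples of $1/2$. $\square$

Next we replace one optimal plan by many nearly optimal ones. Let $Q$ be an optimal plan. Let $1<q_1<\dots<q_k$ be consecutive production periods of $Q$ that have positive setup costs and belong to no other optimal plan. For each $l$ choose a finite set $A_l$ of integers and functions $u_l,v_l,\varphi_l$ on $A_l$, with $u_l$ and $v_l$ strictly increasing.

For small $\theta>0$ we *split* $q_l$ into consecutive periods, one for each $a\in A_l$ in increasing order, with values
$$H=H_{q_l}+\theta u_l(a),\qquad D=D_{q_l}+\theta v_l(a).$$
All other periods keep their names and their values of $H$, $D$ and $f$, and the total demand is unchanged. A free parameter of a split period is assigned to its last copy. Splitting preserves the Wagner–Whitin case.

For $a\in A_1\times\dots\times A_k$, let $Q_a$ be the version of $Q$ that uses copy $a_l$ of $q_l$. Constants in $O(\theta)$ may depend on everything except $\theta$, which is always chosen last.

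**Lemma 3.2.** *The copies of $q_l$ can be given setup costs $f_{q_l}+O(\theta)$ so that the following hold.*

(a) *For all $a$,*
$$C(Q_a)=C(Q)+\theta^2\Bigl(\sum_{l=1}^k\varphi_l(a_l)-\sum_{l=2}^ku_{l-1}(a_{l-1})v_l(a_l)\Bigr).$$

(b) *There is a $\rho>0$ with this property. If $\theta<\rho$, every change of the free parameters by at most $\rho$ each is admissible, and after it every optimal plan is either some $Q_a$ or one of the originally optimal plans other than $Q$.*

**Proof.** (a) Expand (1) for $Q_a$. The only terms involving two coordinates of $a$ are the products $-\theta^2u_{l-1}(a_{l-1})v_l(a_l)$. Every other new term is $O(\theta)$ and involves a single $a_l$. Cancel it through the setup cost of that copy, and add $\theta^2\varphi_l(a_l)$ to this setup cost.

(b) Evaluate (1) at $\theta=0$, with no change in the free parameters. A plan then costs as much as the plan obtained by identifying copies, plus a positive setup cost for each repeated copy. So the plans listed in (b) are strictly cheaper than all others. This persists nearby, because there are finitely many plans and (2) is continuous. The free parameters have positive limits as $\theta\to0$, which gives admissibility. $\square$

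The last tool recognizes a thin region that is cut in many places. Consider instances depending on $\theta$, with one free holding cost and $m$ free demands, so that $\delta\in\mathbb R$ and $\varepsilon\in\mathbb R^m$. For fixed $\delta$, every $g_P$ is affine in $\varepsilon$.

**Lemma 3.3.** *Let $\nu_0,\dots,\nu_m$ be vectors that span $\mathbb R^m$ and have sum zero. Let $e\in\mathbb R^m$ and $c>0$. Suppose that plans $P_1,\dots,P_m$ and $Q_1,\dots,Q_Z$ satisfy the following conditions for small $\theta$.*

(i) *In a neighbourhood of the origin independent of $\theta$, all changes are admissible, and only these plans and $R$ can be optimal.*

(ii) *For each fixed $\lambda$ and $\delta=\theta\lambda$, the gradients of $g_{Q_z}$ and $g_{P_r}$ with respect to $\varepsilon$ are $\nu_0+O(\theta)$ and $\nu_r+O(\theta)$, respectively.*

(iii) *At $(\delta,\varepsilon)=\theta\lambda(1,e)$ all these functions are $O(\theta^2)$, and*
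$$g_{Q_z}+\sum_{r=1}^m g_{P_r}=c\,\theta^2\bigl((\lambda-z)^2-\tfrac18\bigr),\qquad z=1,\dots,Z. \tag{3}$$

*Then for small $\theta$ the region $\mathcal S$ has at least $Z+1$ components with nonempty interior.*

**Proof.** We use only the finitely many values $\lambda\in\{\frac12,1,\frac32,\dots,Z+\frac12\}$. Put $\delta=\theta\lambda$ and $\varepsilon=\theta\lambda e+y$.

The assumptions on the $\nu_r$ give a $\kappa>0$ such that $\min_r\langle\nu_r,y\rangle\le-\kappa|y|$ for all $y$. By (ii) and (iii), a point of $\mathcal S$ must therefore have $y=O(\theta^2)$. For any $y=O(\theta^2)$, equation (3) remains true up to $O(\theta^3)$, because the $\nu_r$ have sum zero.

For $\lambda=z$ the right-hand side of (3) is $-c\theta^2/8$. Hence $\mathcal S$ misses each of the $Z$ hyperplanes $\delta=\theta z$.

Now let $\lambda$ be one of the $Z+1$ non-integer values. Since $\nu_1,\dots,\nu_m$ form a basis, some $y=O(\theta^2)$ makes every $g_{P_r}$ equal to $c\theta^2/(16m)$. At this point
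$$g_{Q_z}\ge c\theta^2\bigl(\tfrac14-\tfrac18-\tfrac1{16}\bigr)-O(\theta^3)>0\qquad\text{for all }z.$$
By (i), $R$ is the unique optimal plan there, so the point is interior to $\mathcal S$. The hyperplanes separate these $Z+1$ points from each other. $\square$

## 4. Simultaneous sensitivity analysis

The products in (2) occur only when both holding costs and demands are free. We first treat parameters of one kind, then a few parameters of both kinds, and finally arbitrarily many.

### 4.1. Several holding costs, or several demands

In this subsection every $g_P$ is affine, so $\mathcal S$ is the admissible part of a convex polyhedron. We count the facets that contain admissible points. Let $k\ge2$ parameters be free, and let $n=kw+1$ with $w\ge2$.

For the upper bound, let the free holding costs belong to periods $i_1<\dots<i_k$. Put $i_{k+1}=n$, so that $P^+(i_{k+1})=n+1$. Either $P^+(i_l)$ lies in $\{i_l+1,\dots,i_{l+1}\}$, or it equals $P^+(i_{l+1})$. By (2), the number of different gradients of the functions $g_P$ is therefore at most
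$$\prod_{l=1}^k(i_{l+1}-i_l+1)\le(w+1)^k,$$
since the factors have sum at most $n-1+k$. One inequality per gradient suffices. For demands the same argument applies to $P^-$.

For the lower bound, apply Lemma 3.1 with $L=2$, unit data and $2k+1$ periods. The optimal plans are
$$Q=\{1,2,4,\dots,2k\},\qquad R=\{1,3,5,\dots,2k+1\}.$$
Split each period $2l$, using $A_l=\{1,\dots,w-1\}$ and $u_l(a)=v_l(a)=w^{l-1}a$. This gives $kw+1$ periods. Write
$$\xi_l=w^{l-1}a_l,\qquad \Delta(a)=(\xi_2-\xi_1,\dots,\xi_k-\xi_{k-1}).$$
The integer vector $\Delta(a)$ determines $a$. Indeed, its first entry modulo $w$ determines $a_1$, and the other coordinates follow in turn. Choose the $\varphi_l$ so that the bracket in Lemma 3.2(a) equals $\frac12|\Delta(a)|^2$.

**Case 1:** *the holding costs $h_1,h_3,\dots,h_{2k-1}$ are free.*

Denote their changes by $\delta_1,\dots,\delta_k$. By (2),
$$g_{Q_a}=\tfrac12\theta^2|\Delta(a)|^2-\sum_{l=1}^k\delta_l(1-\theta\xi_l). \tag{4}$$
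Fix $a^*$ and put $\Delta^*=\Delta(a^*)$. Define $b\in\mathbb R^k$ by the identity
$$\sum_l b_lx_l=-\bigl\langle\Delta^*,(x_2-x_1,\dots,x_k-x_{k-1})\bigr\rangle\qquad(x\in\mathbb R^k).$$
In particular $\sum_l b_l=0$. Consider the point
$$\delta^*=\theta b-\frac{\theta^2|\Delta^*|^2}{2(1-\theta a^*_1)}\,(1,0,\dots,0).$$
Substitution in (4) gives
$$g_{Q_a}(\delta^*)=\frac{\theta^2}{2}\left(|\Delta(a)-\Delta^*|^2+|\Delta^*|^2\Bigl(\frac{1-\theta a_1}{1-\theta a_1^*}-1\Bigr)\right).$$
This is zero for $a=a^*$, and at least $\theta^2/2-O(\theta^3)$ otherwise.

By Lemma 3.2(b), the only optimal plans at $\delta^*$ are $R$ and $Q_{a^*}$. Near $\delta^*$ the region therefore coincides with the half-space $g_{Q_{a^*}}\ge0$. So each of the $(w-1)^k$ vectors $a^*$ contributes its own facet.

Moreover, for small $\theta$ the plan $R$ is the unique optimum at $(-\rho,\dots,-\rho)$. If this point is taken as nominal, every $\delta^*$ is reached by increasing all $k$ holding costs.

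**Case 2:** *the demands $d_3,d_5,\dots,d_{2k+1}$ are free.*

Now (2) gives (4) with $-\varepsilon_l$ in place of $\delta_l$. The same argument yields $(w-1)^k$ facets.

Together these bounds prove our first theorem.

**Theorem 4.1.** *Let $k,w\ge2$ and $n=kw+1$. A stability region for $k$ holding costs, or for $k$ demands, has at most $(w+1)^k$ facets. For either kind of parameter there is a Wagner–Whitin instance with at least $(w-1)^k$ facets. For holding costs, all these facets can be reached by increases from data at which the reference plan is the unique optimum.*

Thus the $n$ separate allowable increases of the holding costs take $O(n)$ time [10], whereas listing the joint constraints on just two increases takes $\Omega(n^2)$ time.

### 4.2. One holding cost with one or two demands

Let $h_i$ and $d_s$ be free. If $i\ge s$, then (2) contains no product and $\mathcal S$ is convex. We therefore assume $i<s$.

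Call a plan *inner* if it produces in one of the periods $i+1,\dots,s$, and *outer* otherwise. Exactly the inner plans have the term $-\delta\varepsilon$ in (2). Hence $g_P$ is affine when $P$ and $R$ are of the same kind.

**Case 3:** *$h_i$ and $d_s$ are free in a Wagner–Whitin instance.*

By (2), the cost of an outer plan $P$ minus that of an inner plan $Q$ is a constant plus
$$\bigl(\delta+H_{Q^-(s)}-H_{P^-(s)}\bigr)\bigl(\varepsilon+D_{P^+(i)}-D_{Q^+(i)}\bigr). \tag{5}$$
The two factors are at least $\delta+h_i$ and $\varepsilon+d_s$, so they are positive at admissible points.

If $R$ is inner, each nonlinear constraint bounds a product (5) from below. Such a constraint defines a convex set, so $\mathcal S$ is convex.

If $R$ is outer, each nonlinear constraint bounds a product (5) from above. It remains satisfied when $\delta$ or $\varepsilon$ decreases admissibly.

To examine the affine constraints, let $P$ be another outer plan. Let $(t,j)$ and $(t^*,j^*)$ be the arcs of $P$ and $R$ that pass over $i+1,\dots,s$. The coefficients of $\delta$ and $\varepsilon$ in $g_P$ are $D_j-D_{j^*}$ and $H_{t^*}-H_t$.

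Suppose both coefficients are positive. Let $P'$ follow $P$ up to $t$ and $R$ from $j^*$ on. Let $P''$ follow $R$ up to $t^*$ and $P$ from $j$ on. Then (1) gives
$$g_P=g_{P'}+g_{P''}+(H_{t^*}-H_t)(D_j-D_{j^*}).$$
So the constraint of $P$ follows from those of $P'$ and $P''$, each of which has a zero coefficient.

We may thus keep only affine constraints with at most one positive coefficient. If two points satisfy such a constraint, so does their componentwise minimum. It follows that $\mathcal S$ contains the minimum of any two of its points. It also contains the segments joining them to this minimum: the affine constraints hold there by convexity, and the others by monotonicity. We have obtained the following.

**Theorem 4.2.** *In the Wagner–Whitin case, a nonempty stability region for one holding cost and one demand is connected.*

**Case 4:** *$h_i$ and $d_s$ are free, and the marginal production costs are arbitrary.*

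We start with an upper bound. The pair $(P^+(i),P^-(s))$ determines $g_P$ up to its constant term, so at most $n^2$ constraints matter. Any finitely many components meet a common compact admissible box. It therefore suffices to bound the number of components inside such a box.

In the box, the affine constraints define a convex polygon $\Pi$ with $O(n^2)$ sides. The other constraints combine into one inequality $g\pm\delta\varepsilon\ge0$, where $g$ is the minimum of at most $n^2$ affine functions.

The domains of linearity of $g$ divide $\Pi$ into at most $n^2$ convex polygons. By Euler's formula these have $O(n^2)$ sides in total. So $\Pi$ is a union of $O(n^2)$ triangles on each of which $g$ is affine. (If $\Pi$ has no interior, use segments or a point.) One quadratic inequality cuts a triangle into a bounded number of components. Hence $\mathcal S$ has $O(n^2)$ components.

For the lower bound, take five periods with $h_t=1$ and the following data. Adding 3 to all $p_t$ would make them nonnegative without affecting the region.

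| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d_t$ | 1 | 1 | 2 | 1 | 1 |
| $p_t$ | 0 | $-3$ | 1 | 0 | 2 |
| $f_t$ | 0 | 18 | $5/2$ | 4 | $1/2$ |

Then $H=(0,4,1,3,2)$ and $D=(0,1,2,4,5,6)$. By (1), each of
$$R=\{1,4\},\qquad P_1=\{1,2\},\qquad Q=\{1,3,5\}$$
has cost $-2$. The other plans without period 2 are $\{1\}$, $\{1,3\}$, $\{1,5\}$, $\{1,3,4\}$, $\{1,4,5\}$ and $\{1,3,4,5\}$. Their costs are $0,-\frac32,-\frac32,-\frac32,-\frac12$ and $0$. A plan properly containing $P_1$ costs more than $P_1$, because $H_2$ is the largest entry of $H$. So exactly the three displayed plans are optimal.

Let $h_2$ and $d_5$ be free. Split periods 3 and 5, indexing their copies by
$$\alpha\in\{0,1,\dots,w-1\},\qquad\beta\in\{w,2w,\dots,w^2\}. \tag{6}$$
The difference $z=\beta-\alpha$ takes each of the values $1,\dots,w^2$ exactly once, so we may call the resulting plans $Q_z$. Choose
$$(u_1,v_1,\varphi_1)=(2\alpha,\,4\alpha,\,2\alpha^2-\tfrac14),\qquad (u_2,v_2,\varphi_2)=(2\beta,\,2\beta,\,2\beta^2).$$
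From (2) and Lemma 3.2(a) we obtain
$$\begin{aligned}
g_{P_1}&=2\delta-\varepsilon+\delta\varepsilon,\\
g_{Q_z}&=-2\delta+\varepsilon+\theta(4\alpha\delta-2\beta\varepsilon)+\theta^2(2z^2-\tfrac14).
\end{aligned}$$
At $(\delta,\varepsilon)=\theta\lambda(1,2)$ these equal $2\theta^2\lambda^2$ and $\theta^2(-4\lambda z+2z^2-\frac14)$. Their sum is $2\theta^2((\lambda-z)^2-\frac18)$.

Lemma 3.3 now applies with $\nu_0=1$ and $\nu_1=-1$, its condition (i) being supplied by Lemma 3.2(b). This settles the two-parameter case.

**Theorem 4.3.** *A stability region for one holding cost and one demand has $O(n^2)$ components. For every $w\ge1$ there is an instance with $2w+3$ periods, and time-varying marginal production costs, in which such a region has at least $w^2+1$ components with nonempty interior.*

Every horizontal or vertical line meets this region in an interval, possibly empty. Consequently, no sequence of single-parameter changes, each within the current range computed as in [10], leads from one component to another.

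**Case 5:** *one holding cost and two demands are free in a Wagner–Whitin instance.*

Take nine periods with
$$h_2=3,\quad h_6=4,\quad h_7=9,\quad d_5=6,\quad d_7=8,$$
and all other holding costs and demands equal to 1. By Lemma 3.1 with $L=4$, we can make the optimal plans exactly
$$Q=\{1,2,6\},\quad R=\{1,3,7\},\quad P_1=\{1,4,8\},\quad P_2=\{1,5,9\}.$$
Let $h_4$, $d_5$ and $d_8$ be free, with changes $\delta$, $\varepsilon_1$ and $\varepsilon_2$. Split periods 2 and 6, using the indices (6) and
$$(u_1,v_1,\varphi_1)=(2\alpha,\,\alpha,\,\alpha^2-\tfrac18),\qquad (u_2,v_2,\varphi_2)=(3\beta,\,\beta,\,\beta^2).$$
All four plans produce in $\{5,\dots,8\}$, so the product $\delta\varepsilon_2$ cancels. We find
$$\begin{aligned}
g_{P_1}&=8\delta-\varepsilon_1-9\varepsilon_2,\\
g_{P_2}&=-7\delta-2\varepsilon_1+5\varepsilon_2-\delta\varepsilon_1,\\
g_{Q_z}&=-\delta+3\varepsilon_1+4\varepsilon_2+\theta(\beta\delta-2\alpha\varepsilon_1-3\beta\varepsilon_2)+\theta^2(z^2-\tfrac18).
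\end{aligned}$$
At $\theta\lambda(1,-1,1)$ the three values are $0$, $\theta^2\lambda^2$ and $\theta^2(-2\lambda z+z^2-\frac18)$. The vectors $(3,4)$, $(-1,-9)$ and $(-2,5)$ span the plane and have sum zero. So Lemma 3.3 applies with $c=1$, and Theorem 4.2 fails for three parameters.

**Theorem 4.4.** *For every $w\ge1$ there is a Wagner–Whitin instance with $2w+7$ periods in which a stability region for one holding cost and two demands has at least $w^2+1$ components with nonempty interior.*

These examples can be multiplied. Place several instances one after another. Give the first period of each block setup cost zero. Give the last period of each block a holding cost exceeding all differences between marginal production costs; this holding cost is not free in any of our examples.

For all admissible data, adding the first period of a block to a plan that lacks it strictly lowers the cost. The problem therefore separates, and the stability region is the product of the regions of the blocks. In particular, blocks of one period pad our examples to any larger $n$. Using equal blocks from Theorems 4.3 and 4.4 gives the next result.

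**Corollary 4.5.** *For fixed $k$, a stability region for at most $k$ holding costs and demands in total can have $\Omega(n^{2\lfloor k/2\rfloor})$ components, and $\Omega(n^{2\lfloor k/3\rfloor})$ in the Wagner–Whitin case. With no bound on $k$, the Wagner–Whitin case allows $2^{\lfloor n/9\rfloor}$ components. All the components counted have nonempty interior.*

### 4.3. Many holding costs and demands

We now prescribe the region itself. Let
$$T=\{x\in\mathbb R^m: q_1(x)\ge0,\dots,q_r(x)\ge0\}$$
be nonempty and bounded, where each $q_e$ is a polynomial of degree at most two. One group of tracks will confine the parameters to an affine copy of $\mathbb R^m$. One further track for each $e$ will impose $q_e\ge0$.

First write
$$q_e(x)=-\sum_{l\in I_e}X_l(x)Y_l(x), \tag{7}$$
where $X_l$ and $Y_l$ are affine, and $I_1,\dots,I_r$ are consecutive intervals partitioning $\{1,\dots,N\}$. By including terms $x_i\cdot0$, we make the affine map
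$$\Psi=(X_1,\dots,X_N,Y_1,\dots,Y_N)$$
injective. By replacing each term $XY$ with the two terms $(X/2)Y$ and $(-X/2)(-Y)$, we also ensure
$$\sum_{l\in I_e}X_l=\sum_{l\in I_e}Y_l=0\qquad\text{for every }e. \tag{8}$$

The image of $\Psi$ is an affine subspace of $\mathbb R^{2N}$. Describe it by linear inequalities
$$b_a+\sum_{l=1}^N(v_{la}\delta_l-u_{la}\varepsilon_l)\ge0,\qquad a=2,\dots,M, \tag{9}$$
where $M\le4N+1$.

Apply Lemma 3.1 with unit data, $L=M+r+2$ and $n=(N+2)L+1$. Label the periods after the first as
$$t(l,a)=lL+a+3,\qquad 0\le l\le N+1,\quad -1\le a\le M+r.$$
Let $P_a$ be the track through the periods $t(l,a)$, and take $R=P_0$. For $l\in I_e$ put $s_l=t(l,M+e)$. The free parameters are $h_{s_l-1}$ and $d_{s_l}$ for $l=1,\dots,N$, with changes $\delta_l$ and $\varepsilon_l$.

We perturb only the tracks $P_2,\dots,P_M$. For $2\le a\le M$ and $1\le l\le N$, add $\theta u_{la}$ to $H_{t(l,a)}$ and $\theta v_{la}$ to $D_{t(l+1,a)}$. Then adjust $f_{t(0,a)}$ by $O(\theta)$ so that $C(P_a)-C(R)=\theta^2b_a$. For small $\theta$ the result is a Wagner–Whitin instance.

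Consider the product $\delta_l\varepsilon_{l'}$ in (2). It occurs for a plan exactly when that plan meets $\{s_l,\dots,s_{l'}\}$.

- If $l'<l$, this set is empty.
- If $l'>l$, then $s_{l'}-s_l\ge L$, so every track meets the set and the product cancels.
- If $l'=l\in I_e$, the only track meeting the set is $P_{M+e}$.

For $a\le M$ we have $P_a^+(s_l-1)=t(l+1,a)$ and $P_a^-(s_l)=t(l,a)$. Writing $\sigma=\sum_l(\delta_l-\varepsilon_l)$, we get $g_{P_1}=\sigma$, $g_{P_{-1}}=-\sigma$ and
$$g_{P_a}=a\sigma+\theta\Bigl(\theta b_a+\sum_l(v_{la}\delta_l-u_{la}\varepsilon_l)\Bigr),\qquad 2\le a\le M.$$
By (8), $\sigma$ vanishes on the image of $\Psi$. Together with (9), this shows that these functions are all nonnegative exactly when
$$(\delta,\varepsilon)=\theta\Psi(x)\quad\text{for some }x\in\mathbb R^m. \tag{10}$$

The tracks $P_{M+e}$ and $R$ were not perturbed, so $g_{P_{M+e}}$ has constant term zero. Its coefficients of $\delta_l$ and $\varepsilon_l$ are
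$$P_{M+e}^+(s_l-1)-R^+(s_l-1)\qquad\text{and}\qquad R^-(s_l)-P_{M+e}^-(s_l).$$
Since $1\le l\le N$, none of these four periods is $1$ or $n+1$. The coefficients thus depend only on $s_l$ modulo $L$, and so are constant on each of $I_1,\dots,I_r$. By (8), the linear terms vanish at the points (10). At those points (7) gives
$$g_{P_{M+e}}=-\sum_{l\in I_e}\delta_l\varepsilon_l=\theta^2q_e(x).$$

These identities hold for changes of any size, so $\mathcal S\subseteq\theta\Psi(T)$.

Conversely, $T$ is bounded. On $\theta\Psi(T)$ all data therefore differ by $O(\theta)$, uniformly, from those of Lemma 3.1. For small $\theta$ they are admissible, and only tracks can be optimal. No track is cheaper than $R$ there, so $\mathcal S=\theta\Psi(T)$. This proves the universality theorem.

**Theorem 4.6.** *Let $T$ be a nonempty bounded set defined by finitely many weak polynomial inequalities of degree at most two, and let $\eta>0$. There are a Wagner–Whitin instance, a plan, and a set of free holding costs and demands whose stability region is the image of $T$ under an injective affine map. Throughout this region, every holding cost and every demand is within $\eta$ of 1.*

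**Corollary 4.7.** *In the Wagner–Whitin case, with any number of holding costs and demands allowed to be free, the following hold.*

(a) *Every nonempty compact semialgebraic set is homeomorphic to a stability region.*

(b) *Given rational data, an optimal plan and a list of free parameters, it is NP-hard to decide whether the plan is optimal for any other admissible values of these parameters. It is also NP-hard to decide whether its stability region is disconnected.*

**Proof.** (a) Every compact semialgebraic set is homeomorphic to a finite simplicial complex [1, Theorem 9.2.1]. After barycentric subdivision, a set of vertices spans a simplex exactly when its members are pairwise adjacent. The complex is then realized by
$$x\ge0,\qquad\sum_v x_v=1,\qquad x_ux_v\le0\ \text{ for distinct nonadjacent }u,v.$$
Theorem 4.6 applies to this set.

(b) It is NP-complete to decide whether some subset of given positive integers $a_1,\dots,a_m$ has a given positive sum $b$ [4]. Take
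$$T=\Bigl\{x\in\mathbb R^{m+1}: x_i^2=x_i\ (0\le i\le m),\ \ \sum_{i=1}^m a_ix_i=bx_0\Bigr\}.$$
This finite set contains the origin. It contains another point exactly when the required subset exists.

For this $T$ the construction takes polynomial time. The numbers $N$, $L$ and $n$ are polynomial in $m$, and (9) is found by Gaussian elimination. Since $T\subseteq[0,1]^{m+1}$, we can compute a number $K$ of polynomial bit length such that, for $\theta\le1$, every datum and every plan cost on $\theta\Psi(T)$ is within $K\theta$ of its unperturbed value. By the gap of $1/2$ in Lemma 3.1, $\theta=1/(5K)$ is small enough if $K\ge1$.

Take $\theta\Psi(0)$ as the nominal point. Then $R$ is optimal, and its region is a single point if no subset exists and is disconnected otherwise. $\square$

## 5. Concluding remarks

Table 1 collects the worst cases. The facet and component counts are properties of the regions themselves. They bound the running time of any procedure that lists facets or components, whatever information from the dynamic programming algorithms it is given.

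**Table 1.** Stability regions in the worst case

| Free parameters | Wagner–Whitin case | General case |
|---|---|---|
| One parameter [10] | interval | interval |
| $k$ holding costs, or $k$ demands (fixed $k\ge2$) | convex, $(1+o(1))(n/k)^k$ facets | the same |
| One holding cost, one demand | connected | $\Theta(n^2)$ components |
| One holding cost, two demands | $\Omega(n^2)$ components | $\Omega(n^2)$ components |
| Arbitrarily many of both kinds | every nonempty compact semialgebraic set, up to homeomorphism | the same |

All our examples rely on nearly tied plans, and the regions of Theorem 4.6 have empty interior. We make no claim about typical data. We have also not determined the maximal number of components for fixed $k\ge3$, for which Corollary 4.5 gives only lower bounds.
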